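# Tight bounds on approximate dominating sets for single facility location with demand sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the location of one facility in $\mathbb R^n$ with respect to $M$ compact convex demand sets, which may overlap, when the objective is a symmetric monotone norm of the infimal distances. We ask how many candidate points, chosen before the objective is known, are needed to guarantee an $\alpha$-approximate solution. For fixed $n$ and $\alpha>1$, the worst-case answer is $\Theta(\log^{2n}M)$ if each set has its own norm or weight. With one fixed norm and no weights, it is $\Theta(\log^{2n-1}M)$ for $1<\alpha<2$ and $\Theta(\log^{2n-2}M)$ for $\alpha>2$. The lower bounds already hold for polytopes and convex ordered median objectives. For polyhedral data, we also show that the extreme points of the generalized elementary convex sets have worst-case ratio exactly $n+1$.

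**Keywords:** Location Theory, Finite Dominating Sets, Convex Analysis.

## 1 Introduction

A classical way of solving a continuous location problem is to reduce it to a finite list of candidate sites. Such a list is most useful when it does not depend on the objective, since it can then be drawn up before the decision makers have agreed on a balance between total cost and equity.

Nickel, Puerto and Rodríguez-Chía [NPR00] (see also [NPR03]) study the model in which the existing facilities are convex sets and the objective is a monotone norm of the distances to their closest points. They decompose the space into generalized elementary convex sets (g.e.c.s.), on which the distances are affine. After Lemma 3.3 of [NPR00], they state that some extreme point of a g.e.c.s. is always optimal. For polyhedral data this is correct for the Weber objective, but it fails for the minimax objective. This leads to the following question: how short can a list be if it has to serve, at least approximately, all objectives that treat the demand sets alike?

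For demand points much is known. Exact dominating sets for ordered median problems on networks are given in [KNPT02], and with several facilities they cannot in general have polynomial size [PR05]. For one facility and unweighted points, a single site is approximately optimal for every symmetric monotone norm. A Weber point has ratio 3 (see Han, Jerrett and Anshelevich [HJA22]), and the coordinatewise median has ratio 2 in the Euclidean plane (Chan, Lin and Wang [CLW26]).

The closest work on longer lists is that of Gupta, Moondra and Singh [GMS23], who call them portfolios. Extending a result of Chakrabarty and Swamy [CS19], they show that any set of cost vectors in $\mathbb R^M_+$ has a $(1+\varepsilon)$-approximate portfolio of size $M^{O(1/\varepsilon)}$ for the symmetric monotone norms. They also prove a lower bound $M^{\Omega(1/\log\log M)}$ for general feasible sets, and polylogarithmic upper bounds for ordered norms over covering polyhedra with a fixed number of constraints. For convex demand sets we know of no earlier upper bound better than polynomial, and of no earlier lower bound.

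Our aim is to find the exact order of growth in every fixed dimension $n$, for demand sets that may overlap. It is $\log^{2n}M$ for weighted distances. For unweighted distances in a common norm the exponent is smaller, and it drops from $2n-1$ to $2n-2$ as the ratio passes 2. In the Euclidean plane, for instance, one site achieves ratio 2 for points, whereas convex polygons can require $\Omega(\log^2M)$ sites for any constant ratio.

Section 2 fixes the notation and states the main theorem. Section 3 determines the loss incurred by using the extreme points of the g.e.c.s. The lower bounds are proved in Section 4 and the upper bounds in Section 5. We close with some remarks and open cases.

## 2 Basic tools and definitions

An *instance* consists of nonempty compact convex sets $A_1,\dots,A_M\subset\mathbb R^n$, not necessarily distinct, and norms $\gamma_1,\dots,\gamma_M$. We put
$$d_i(x)=\min_{a\in A_i}\gamma_i(x-a),\qquad d(x)=(d_1(x),\dots,d_M(x)).$$
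Given a norm $\gamma$, the instance is *weighted* if $\gamma_i=\omega_i\gamma$ with $\omega_i>0$, and *unweighted* if $\gamma_i=\gamma$ for all $i$. We write $\gamma^o$ for the dual norm, $B^o$ for its unit ball, $\sigma_A$ for the support function of $A$, and $t^+=\max\{t,0\}$. In the unweighted case we have the standard formula (compare [NPR00, Remark 3.4])
$$d_i(x)=\max_{p\in B^o}\big(\langle p,x\rangle-\sigma_{A_i}(p)\big).\tag{1}$$

For real $k>0$ let
$$S_k(x)=\max\Big\{\sum_i\theta_id_i(x):\ 0\le\theta_i\le1,\ \sum_i\theta_i\le k\Big\}.$$
This is a convex function of $x$. For an integer $k\le M$ it is the sum of the $k$ largest distances, and for $k\ge M$ it is the Weber function $W=\sum_id_i$. Directly from the definition,
$$S_k(x)\text{ is nondecreasing in }k,\qquad S_k(x)/k\text{ is nonincreasing in }k.\tag{2}$$

A norm $\Phi$ on $\mathbb R^M$ is *monotone* if $|u_i|\le|v_i|$ for all $i$ implies $\Phi(u)\le\Phi(v)$. It is *symmetric* if it is invariant under permutations of the coordinates. The *convex ordered median* objectives are the nonzero nonnegative combinations of $S_1,\dots,S_M$. Each of them has the form $\Phi\circ d$ with $\Phi$ symmetric and monotone.

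We use two classical results.

- **Ky Fan's dominance theorem** [Fan51]. If $S_k(y)\le\alpha S_k(x)$ for $k=1,\dots,M$, then $\Phi(d(y))\le\alpha\Phi(d(x))$ for every symmetric monotone norm $\Phi$.
- **Helly's theorem** (see [Mat02]). If finitely many convex subsets of $\mathbb R^n$ have empty intersection, then at most $n+1$ of them already have empty intersection.

**Definition 2.1** *A finite set $P\subset\mathbb R^n$ is $\alpha$-dominating for a class of objectives if $\min_PF\le\alpha\min_{\mathbb R^n}F$ for every $F$ in the class.*

**Theorem 2.1** *Fix $n\ge1$, a norm $\gamma$ on $\mathbb R^n$ and $\alpha>1$. In the worst case over instances with at most $M$ demand sets, the smallest $\alpha$-dominating set for the symmetric monotone norms has cardinality*

1. *$\Theta(\log^{2n}M)$ for arbitrary instances, and also for weighted instances;*
2. *$\Theta(\log^{2n-1}M)$ for unweighted instances, if $\alpha<2$;*
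3. *$\Theta(\log^{2n-2}M)$ for unweighted instances, if $\alpha>2$.*

*The same bounds hold if the demand sets are restricted to polytopes and the objectives to convex ordered medians.*

Unless stated otherwise, implied constants depend only on $n$, $\gamma$ and $\alpha$.

**Remark 2.1** Symmetry is essential. Take the $M=nr$ hyperplanes $x_j=1,\dots,r$, for $j=1,\dots,n$, cut off by a large cube. Let $\Phi$ be the sum with weight 1 on the $n$ hyperplanes through a given grid point and a very small weight on the others. All its $\alpha$-approximate solutions are close to that grid point. Hence the class of all monotone norms requires $(M/n)^n$ candidates.

## 3 Extreme points of the generalized elementary convex sets

In this section the $A_i$ are polytopes and the $\gamma_i$ are polyhedral. Each $d_i$ is then a maximum of finitely many affine functions. The extreme points of the g.e.c.s. are the vertices of the common refinement of the domains of linearity of the $d_i$. We denote this vertex set by $V$.

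**Proposition 3.1** *The set $V$ is $(n+1)$-dominating for all monotone norms. The factor $n+1$ cannot be reduced, even for the minimax objective on weighted instances with $n+1$ sets.*

**Proof:**
Let $x$ lie in a cell $C$ of the refinement. The $d_i$ are affine and nonnegative on $C$, so they do not decrease along recession directions of $C$. Since $d_1$ is coercive, $C$ contains no line. By Carathéodory's theorem, $x$ is the sum of a recession direction and a convex combination $\sum_{j=0}^n\theta_jv_j$ of vertices of $C$, where we may assume $\theta_0\ge1/(n+1)$. Therefore $d_i(x)\ge d_i(v_0)/(n+1)$ for all $i$, which proves the first assertion.

Now let $\ell_1,\dots,\ell_{n+1}$ be the barycentric coordinates of a simplex, and let $A_i$ be the intersection of $\{\ell_i\le0\}$ with a large cube. With suitable weights, $d_i\ge\ell_i^+$ everywhere, with equality on the compact set $\Delta=\{\max_i\ell_i\le1\}$. A point of $V$ in the interior of $\Delta$ would lie on $n$ of the hyperplanes $\ell_i=0$. Its remaining coordinate would be 1, which is impossible in the interior. Thus $\max_id_i\ge1$ on $V$, while the centroid has value $1/(n+1)$. □

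## 4 Lower bounds

We describe the examples with halfspaces. For a nonconstant affine function $f$, the $\gamma$-distance to $\{f\le0\}$ is $f^+/\gamma^o(\nabla f)$. The proofs use upper bounds on distances only at finitely many test points. Intersecting each halfspace with a large cube leaves these distances unchanged and decreases no distance, so the examples yield polytopes.

Throughout this section $L\ge2$ is a power of two, $N=L^2$, $q\ge32$ is an integer, and $\zeta=(32+2n)/q$.

### 4.1 A system of affine functions

As the facility moves along a line, we want a new group of sets to dominate some $S_k$ at each of $N$ steps. A group can prevail over an earlier one through its individual distances or through their total. Only $O(L)$ orders of magnitude are available for each of these quantities, and the distances to earlier groups keep growing. The next lemma provides a suitable schedule. It uses Morton's order of a square grid [Mor66], with gaps inserted between the dyadic blocks.

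**Lemma 4.1** *There are integers $a_t,b_t\in[0,2L]$, for $t=0,\dots,N-1$, such that for every $t$*
$$\sum_{s<t}(t-s)\min\{q^{a_s-a_t},\,q^{b_s-b_t}\}\le 32/q .$$

**Proof:**
Write $t=\sum_i(2\xi_i+\xi'_i)4^i$ with $\xi_i,\xi_i'\in\{0,1\}$. Put $\xi(t)=\sum_i\xi_i2^i$ and $\xi'(t)=\sum_i\xi'_i2^i$, both smaller than $L$. With $\varphi(r)=\sum_{j\ge0}\lfloor r/2^j\rfloor\le2r$, define
$$a_t=\varphi(\xi(t)),\qquad b_t=\varphi(\xi'(t)).$$

Let $s<t$, and let $i$ be the highest position in which their base-4 digits differ. Then $t-s<4^{i+1}$, and one of the two bits in position $i$ equals 1 for $t$ and 0 for $s$. If this bit is $\xi_i$, then $\lfloor\xi(t)/2^j\rfloor>\lfloor\xi(s)/2^j\rfloor$ for $j\le i$, with equality for $j>i$. Hence $a_t-a_s\ge i+1$. If it is $\xi_i'$, then likewise $b_t-b_s\ge i+1$.

Fewer than $4^{i+1}$ values of $s$ correspond to each $i$. The sum is therefore at most $\sum_{i\ge0}(16/q)^{i+1}\le32/q$. □

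Let $0\le e\le n$ and $\Gamma=\{0,\dots,N-1\}^e$. For $w\in\mathbb R^e$ put $t_{2j-1}(w)=w_j$ and $t_{2j}(w)=N-1-w_j$. For $c=1,\dots,2e$ and $s=0,\dots,N-1$ define
$$h_{cs}=q^{a_s-4Lc},\qquad \mu_{cs}=q^{b_s+4Lc},\qquad k_{cs}=\mu_{cs}/h_{cs},\qquad f_{cs}(w)=h_{cs}\,(t_c(w)-s).$$
Each $k_{cs}$ is a positive integer not exceeding $q^{(16e+2)L}$. Since $L^4\le16^L\le q^L$, we also have
$$L^4q^{-2L}\le1/q.\tag{3}$$

**Lemma 4.2** *If $w\in\Gamma$, $1\le c\le 2e$ and $t=t_c(w)$, then*
$$\sum_{c',s}\min\{k_{ct},k_{c's}\}\,f_{c's}(w)^+\le\zeta\mu_{ct}.$$

**Proof:**
After division by $\mu_{ct}$, the term with index $(c',s)$ equals
$$(t_{c'}(w)-s)^+\min\{h_{c's}/h_{ct},\ \mu_{c's}/\mu_{ct}\}.$$
By Lemma 4.1, the terms with $c'=c$ add up to at most $32/q$. For $c'>c$ the first quotient is at most $q^{-2L}$, and for $c'<c$ the second one is. By (3), each $c'\ne c$ thus contributes at most $N^2q^{-2L}\le1/q$. □

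In both examples below we associate with $w\in\Gamma$ the objective
$$F_w=\sum_{c=1}^{2e}\frac{S_{k_{c,t_c(w)}}}{\mu_{c,t_c(w)}}.$$
We will also use the following immediate fact:
$$\|w'-w\|_\infty\ge\tfrac12\ \Longrightarrow\ f_{ct}(w')\ge h_{ct}/2\ \text{ for some }c,\text{ where }t=t_c(w).\tag{4}$$

### 4.2 Weighted distances

**Theorem 4.1** *For every $\alpha>1$ there are weighted instances with at most $M$ polytopes in which every $\alpha$-dominating set for the convex ordered medians has $\Omega(\log^{2n}M)$ points.*

**Proof:**
Let $e=n$ and fix $q$ with $4n\alpha\zeta<1$. For all $c$ and $s$, take $k_{cs}$ copies of the halfspace $\{f_{cs}\le0\}$, weighted so that the distance to it is $f_{cs}^+$.

For $w\in\Gamma$, Lemma 4.2 gives $F_w(w)\le2n\zeta$. By (4), $F_w\ge1/2$ outside the open cube of side 1 centered at $w$. An $\alpha$-dominating set must therefore meet each of these $L^{2n}$ disjoint cubes.

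The number of demand sets is at most $2nL^2q^{(16n+2)L}$, so we can take $L=\Omega(\log M/\log q)$. □

### 4.3 Unweighted distances

Without weights, we use one coordinate to produce the small slopes $h_{cs}$. If $\alpha<2$, the same coordinate supplies a further factor $L$.

**Theorem 4.2** *For every $\alpha>1$ there are unweighted instances with at most $M$ polytopes in which every $\alpha$-dominating set for the convex ordered medians has $\Omega(\log^{2n-2}M)$ points. If $\alpha<2$, the bound improves to $\Omega(\log^{2n-1}M)$.*

**Proof:**
Let $e=n-1$. Choose linear coordinates $(w,v)\in\mathbb R^{n-1}\times\mathbb R$ such that each coordinate functional has dual norm 1. Since $h_{cs}\le1/2$, the linear part of $f_{cs}(w)-v$ has dual norm between $1/2$ and $2$. Put $E=(8e+4)L$ and, for $j=1,\dots,L$,
$$h_j=q^{-E-j},\qquad\mu_j=q^{E+j},\qquad k_j=\mu_j/h_j .$$
There are three kinds of demand sets:

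1. $k_{cs}$ copies of $\{v\ge f_{cs}(w)\}$, for all $c$ and $s$;
2. $k_j$ copies of $\{v\ge h_j\}$, for all $j$;
3. $k_L$ copies of $\{v\le0\}$.

The largest multiplicity is $k_L$, and there are $q^{O(L)}$ sets in total. For fixed $q$ we can again take $L=\Omega(\log M)$.

Consider the test point $x=(w,h_j/2)$ with $w\in\Gamma$, and let $t=t_c(w)$. The distance from $x$ to a set of the first kind with index $(c',s)$ is at most $2f_{c's}(w)^+$. Its distance to any other set is at most $h_1\le h_{ct}/q$. By Lemma 4.2,
$$S_{k_{ct}}(x)\le(2\zeta+1/q)\mu_{ct}\le3\zeta\mu_{ct},\qquad\text{hence}\qquad 8F_w(x)\le48n\zeta.\tag{5}$$

Next, by (3), the distances from $x$ to all sets of the first kind add up to at most $4eL^4q^{E-2L}\le e\mu_j/q$. The distances to the sets $\{v\ge h_i\}$ with $i<j$ add up to at most $\sum_{i<j}\mu_i\le2\mu_j/q$. Every remaining distance is at most $h_j/2$. Therefore
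$$S_{k_j}(x)\le(\tfrac12+\zeta)\mu_j.\tag{6}$$

Now let $x'=(w',v')$ with $\|w'-w\|_\infty\ge1/2$, and take $c$ and $t$ from (4). Either $v'\ge h_{ct}/4$ or $f_{ct}(w')-v'\ge h_{ct}/4$. In both cases at least $k_{ct}$ sets are at distance at least $h_{ct}/8$ from $x'$, so
$$8F_w(x')\ge1.\tag{7}$$
Choose $q$ with $48n\alpha\zeta<1$. For $n\ge2$, (5) and (7) show that each of the $L^{2n-2}$ objectives $F_w$ needs its own candidate. For $n=1$ the first assertion is trivial.

If $\alpha<2$, choose $q$ with $\alpha(\frac12+49n\zeta)<1-1/q$ and consider the objectives $8F_w+S_{k_j}/\mu_j$. By (5) and (6), an $\alpha$-approximate solution $x'=(w',v')$ has value less than $1-1/q$. The sets of the second and third kinds give $S_{k_j}(x')\ge k_j\max\{v',h_j-v'\}$. Together with (7), this forces
$$\|w'-w\|_\infty<1/2,\qquad h_j/q<v'<h_j .$$
These $L^{2n-1}$ regions are pairwise disjoint. □

## 5 Upper bounds

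### 5.1 Arbitrary norms

If the demand sets have a common point, that point is optimal for every objective. Otherwise, after scaling the sets, we may assume that $\min W=1$, attained at $x_0$. If $S_1(x)\ge1$, then $S_k(x_0)\le1\le S_k(x)$ for all $k\ge1$, so $x_0$ is at least as good as $x$. We call $x$ *central* if $S_1(x)<1$. A central point satisfies $1/M\le S_k(x)<M$ for all $k\ge1$.

We round $k$ and the value of $S_k$ geometrically, as is usual for approximate Pareto sets and ordered norms [PY00, CS19]. Fix $\lambda\ge1$ and $\beta>1$ with $\lambda\beta^2\le\alpha$. Let $K=\{1,\beta,\beta^2,\dots,\bar k\}$, where $\bar k$ is the first power of $\beta$ that is at least $M$. Let $T$ be the set of integer powers of $\beta$ in $[1/M,\lambda\beta M]$. Put $m=\max\{|K|,|T|\}=O(\log M)$.

A *constraint* is a pair $(k,\tau)\in K\times T$, standing for the inequality $S_k\le\tau$. We call $k$ its *index* and $\tau$ its *level*. For a set $R$ of constraints, $Q(R)$ denotes the set of points satisfying all of them.

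For central $x$, let $\tau_k$ be the least power of $\beta$ with $\tau_k\ge\lambda S_k(x)$, and put
$$R(x)=\{(k,\tau_k):k\in K\}.$$
Clearly $x\in Q(R(x))$. Let $y\in Q(R(x))$, let $1\le j\le M$, and let $k$ be the first element of $K$ with $k\ge j$. Then (2) gives
$$S_j(y)\le S_k(y)\le\lambda\beta S_k(x)\le\lambda\beta^2S_j(x).$$
By Ky Fan's theorem, *any finite set that contains $x_0$ and meets $Q(R(x))$ for every central $x$ is $\alpha$-dominating for the symmetric monotone norms.*

**Definition 5.1** *A selector with constant $C\ge1$ is a maximum $\Psi=\max_{u\in U}g_u$ of finitely many convex functions $g_u:\mathbb R^n\to\mathbb R$ such that $W/C\le\Psi\le W$.*

*If $Q(R)\neq\emptyset$, let $y(R)$ be the point $z\in Q(R)$ that minimizes $(\Psi(z),z_1,\dots,z_n)$ lexicographically, and let $\nu(R)=\Psi(y(R))$.*

*A set $J$ of constraints with $Q(J)\ne\emptyset$ is a basis if $y(J')\ne y(J)$ for every proper subset $J'$ of $J$. A basis is full if $|J|=n$.*

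The point $y(R)$ exists because $\Psi$ is continuous and coercive. Every feasible $R$ contains a basis $J$ with $y(J)=y(R)$, which we call a basis of $R$. The next lemma adapts the standard lexicographic argument from the proof of the fractional Helly theorem [Mat02, Section 8.1].

**Lemma 5.1** *Let $J$ be a basis.*

1. *We have $|J|\le n$. If $J$ is full, there is $u\in U$ such that $g_u\ge\nu(J)$ on $Q(J)$.*
2. *If $(k,\tau)\in J$ and $J'=J\setminus\{(k,\tau)\}$, then $S_k(y(J))=\tau$ and $\tau<C\nu(J')\le C\nu(J)$.*

**Proof:**
Let $Z_u$ be the set of points $z$ for which $(g_u(z),z)$ is lexicographically smaller than $(\nu(J),y(J))$. These sets are convex. Their intersection $Z$ is the set defined in the same way with $\Psi$ in place of $g_u$. Thus $Z\cap Q(J)=\emptyset$, while $y(J')\in Z\cap Q(J')$ for every proper subset $J'$ of $J$.

By Helly's theorem, at most $n+1$ of the sets $Z_u$ and $\{S_k\le\tau\}$, $(k,\tau)\in J$, have empty intersection. This subfamily must include every constraint of $J$ and at least one $Z_u$. Hence $|J|\le n$. If $|J|=n$, a single $Z_u$ misses $Q(J)$, which proves the first part.

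For the second part, all points of the segment $(y(J),y(J')]$ lie in $Z\cap Q(J')$, so they violate $(k,\tau)$. By continuity, $S_k(y(J))=\tau$. Moreover,
$$\tau<S_k(y(J'))\le W(y(J'))\le C\nu(J')\le C\nu(J).\qquad\square$$

**Theorem 5.1** *For $\alpha>1$, every instance has an $\alpha$-dominating set of size $O(\log^{2n}M)$ for the symmetric monotone norms.*

**Proof:**
Take $\lambda=1$, $\beta=\sqrt\alpha$ and $\Psi=W$. Use $x_0$ and the points $y(J)$ for all bases $J$. By Lemma 5.1 there are at most $(m^2+1)^n$ bases. □

### 5.2 Unweighted distances

From now on the instance is unweighted. Only $O(m^{2n-2})$ bases are not full, so we look for selectors with few full bases. For $\gamma(u)=1$ and $0<\eta<1$ define the convex function
$$g_u(x)=\sum_{i=1}^M\Big(\max_{p\in B^o,\ \langle p,u\rangle\ge\eta}\big(\langle p,x\rangle-\sigma_{A_i}(p)\big)\Big)^+.$$
It measures the part of the Weber cost that can be removed at rate $\eta$ by moving in direction $-u$. Indeed, (1) gives $g_u\le W$ and
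$$g_u(x-tu)\le\sum_i(d_i(x)-\eta t)^+\qquad(t\ge0).\tag{8}$$
A selector built from these functions is called *directional with rate $\eta$*.

**Lemma 5.2** *Directional selectors exist*

1. *with any prescribed rate $\eta\in(0,1)$ and some constant $C$;*
2. *with any prescribed constant $C>2$ and some rate $\eta\in(0,1)$.*

*In each case the second parameter depends only on $\gamma$ and the prescribed one.*

**Proof:**
Fix $x$. For each $i$ with $d_i(x)>0$, choose a maximizer $p_i$ in (1). By homogeneity, $\gamma^o(p_i)=1$. The value $g_u(x)$ is at least the sum of those $d_i(x)$ for which $\langle p_i,u\rangle\ge\eta$.

1. By compactness, finitely many sets $\{p:\langle p,u\rangle>\eta\}$ with $\gamma(u)=1$ cover the dual unit sphere. Let $U$ consist of these vectors. Then $\sum_ug_u\ge W$, and we can take $C=|U|$.

2. Take a list of $r$ unit vectors, any $n$ of which are linearly independent. By compactness there is $\eta\in(0,1)$ such that each $p$ on the dual unit sphere satisfies $|\langle p,u\rangle|<\eta$ for at most $n-1$ members of the list. Let $U$ consist of the list and its negatives. The $2r$ functions $g_u$ add up to at least $(r-n+1)W$. It suffices to choose $r$ so large that $2r/(r-n+1)\le C$. □

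**Lemma 5.3** *Let $J$ be a full basis for a directional selector with rate $\eta$. Let $x\in\mathbb R^n$ and $\kappa>0$ satisfy $S_\kappa(x)<\nu(J)$. Then some $(k,\tau)\in J$ satisfies*
$$S_k(x)+\frac{k\,S_\kappa(x)}{\eta\kappa}>\tau.\tag{9}$$
*In particular, if $\kappa$ is the largest index in $J$, then some $(k,\tau)\in J$ satisfies*
$$(1+1/\eta)\,S_k(x)>\tau.\tag{10}$$

**Proof:**
Take $u$ from Lemma 5.1, and put $\rho=S_\kappa(x)/\kappa$ and $z=x-(\rho/\eta)u$. Fewer than $\kappa$ of the distances $d_i(x)$ exceed $\rho$, since otherwise $S_\kappa(x)>\kappa\rho$. Hence (8) gives $g_u(z)\le S_\kappa(x)<\nu(J)$, so $z$ violates some $(k,\tau)\in J$.

In passing from $x$ to $z$, each distance increases by at most $\rho/\eta$. Thus $S_k$ increases by at most $k\rho/\eta$, which proves (9). Inequality (10) follows from (9) and (2). □

**Theorem 5.2** *For $\alpha>1$, every unweighted instance has an $\alpha$-dominating set of size $O(\log^{2n-1}M)$ for the symmetric monotone norms.*

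**Proof:**
Take $\lambda=1$, $\beta=\sqrt\alpha$ and a directional selector with rate $\eta=1/2$ and constant $C$. It suffices to show that there are $O(m^{2n-1})$ full bases.

Write $\theta J$ for the result of multiplying all levels in $J$ by $\theta$, and call two full bases equivalent if they are related in this way. A class is specified by $n$ indices and $n-1$ ratios of levels, so there are $O(m^{2n-1})$ classes.

Suppose that $J$ and $\theta J$ are both full bases, with $\theta\ge\max\{C,3\}$. Let $x=y(J)$, and let $(\kappa,\tau_0)\in J$ have the largest index. Lemma 5.1, applied to $\theta J$, gives
$$S_\kappa(x)\le\tau_0\le\theta\tau_0/C<\nu(\theta J).$$
By (10), some $(k,\tau)\in J$ satisfies $3S_k(x)>\theta\tau$. This contradicts $S_k(x)\le\tau$. Since the factors $\theta$ are powers of $\beta$, each class has $O(1)$ members. □

### 5.3 Ratios greater than two

Let $\alpha>2$, and fix $\lambda>2$ and $\beta>1$ with $\lambda\beta^2\le\alpha$. Lemma 5.2 provides two directional selectors:

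- $G$, with rate $\eta_G=1/(\lambda-1)$ and some constant $C_G$;
- $H$, with constant $C_H=\lambda$ and some rate $\eta_H$.

Both choices use $\lambda>2$. Put $\delta=\min\{\eta_H/C_G,\ 1/C_G^2\}\le1$. We will show that the only full bases needed are those in which one constraint is essentially determined by the others.

**Definition 5.2** *Let $J$ be a full basis for $G$ or $H$, and let $C$ be the constant of that selector. We call $J$ rigid if it has a distinguished constraint $(k,\tau)$ with $\tau\ge\delta\nu(J)$ such that either $k=\bar k$ or both of the following hold:*

1. *$\tau'/k'\ge\tau/(\beta k)$ for all $(k',\tau')\in J$;*
2. *some point $x$ satisfies $S_{\delta k}(x)\le\tau/C$, and $S_{k'}(x)\le\tau'/2$ for all $(k',\tau')\in J$.*

**Lemma 5.4** *There are $O(m^{2n-2})$ rigid bases.*

**Proof:**
Fix the selector, with parameters $C$ and $\eta$. Fix also the set $J'$ of the $n-1$ constraints that are not distinguished, for which there are at most $m^{2n-2}$ choices. By Definition 5.2 and Lemma 5.1,
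$$\delta\nu(J')\le\tau<C\nu(J').$$
This leaves $O(1)$ values for the distinguished level $\tau$. Fix one of them.

Suppose that two distinguished indices $k<k^*<\bar k$ give rigid bases $J$ and $J^*$. Let $x$ be the point in condition 2 for $J^*$. Since $S_k\le S_{k^*}$, we have $S_{k'}(x)\le\tau'/2$ for all $(k',\tau')\in J$ as well. Moreover, $S_{\delta k^*}(x)\le\tau/C<\nu(J)$ by Lemma 5.1.

Apply (9) to $J$ with $\kappa=\delta k^*$, and then use condition 1 for $J$. For some $(k',\tau')\in J$ we obtain
$$\frac{\tau'}2<\frac{k'\tau}{\eta\delta k^*}\le\frac{\beta k\,\tau'}{\eta\delta k^*}.$$
Thus $k^*/k<2\beta/(\eta\delta)$, so there are $O(1)$ possible indices. □

**Theorem 5.3** *For $\alpha>2$, every unweighted instance has an $\alpha$-dominating set of size $O(\log^{2n-2}M)$ for the symmetric monotone norms.*

**Proof:**
Take $x_0$ and, for both selectors, the points $y(J)$ of all bases that are rigid or not full. By Lemma 5.4 this set has the required size. Let $x$ be central and $R=R(x)$. We show that the set meets $Q(R)$. Subscripts on $y$ and $\nu$ indicate the selector.

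First observe the following. Let $J\subseteq R$ be a full basis, and let $(k,\tau)$ be its constraint of largest index. For all $(k',\tau')\in J$ we have $S_{k'}(x)\le\tau'/2$ and, by (2),
$$\tau'/k'\ge\lambda S_{k'}(x)/k'\ge\lambda S_k(x)/k\ge\tau/(\beta k).$$
Therefore $J$ is rigid as soon as
$$\tau\ge\delta\nu(J)\quad\text{and}\quad S_{\delta k}(x)\le\tau/C.\tag{11}$$

*Step 1: the selector $H$.* Let $J_0$ be a basis of $R$ for $H$, and put $\nu_0=\nu_H(R)$. If $J_0$ is not full, we are done. Otherwise let $(k_0,\tau_0)$ be its constraint of largest index. Since $S_{\delta k_0}(x)\le S_{k_0}(x)\le\tau_0/C_H$, (11) shows that we are also done if $\tau_0\ge\delta\nu_0$.

Assume therefore that $\tau_0<\delta\nu_0$, and put $\rho=S_{k_0}(x)/k_0$. Applying (2) separately for $\kappa\le k_0$ and for $\kappa\ge k_0$, we get
$$S_\kappa(x)\le\max\{\delta\nu_0,\ \rho\kappa\}\qquad\text{for all }\kappa>0.\tag{12}$$
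In the other direction,
$$S_\kappa(x)<\nu_0\ \Longrightarrow\ S_\kappa(x)>\eta_H\rho\kappa.\tag{13}$$
Indeed, (9) yields $(k,\tau)\in J_0$ with
$$\frac{kS_\kappa(x)}{\eta_H\kappa}>\tau-S_k(x)\ge S_k(x)\ge\rho k,$$
where the last inequality holds because $k\le k_0$.

*Step 2: the selector $G$.* Let $\mu$ be the least power of $\beta$ with $\mu\ge\lambda\nu_0$. We have $\lambda\nu_0\ge\min W=1$ and $\nu_0\le H(x)\le W(x)<M$, so $\mu\in T$. Define
$$R'=\{(k,\tau_k)\in R:\ S_k(x)<\nu_0\}\cup\{(\bar k,\mu)\}.$$
The set $Q(R')$ contains $y_H(R)$, because $W(y_H(R))\le\lambda\nu_0\le\mu$. Every omitted constraint has level at least $\mu$, and is therefore implied by $W\le\mu$. Hence $Q(R')\subseteq Q(R)$.

Let $J_1$ be a basis of $R'$ for $G$, and put $y=y_G(R')$ and $\nu_1=G(y)$. We may assume that $J_1$ is full, and it remains to prove that it is rigid. If $(\bar k,\mu)\in J_1$, then $\mu=W(y)\ge\nu_1$ by Lemma 5.1, so $J_1$ is rigid.

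Otherwise $J_1\subseteq R$. Let $(\hat k,\hat\tau)$ be its constraint of largest index. Every $(k,\tau)\in J_1$ satisfies
$$(1+1/\eta_G)S_k(x)=\lambda S_k(x)\le\tau,$$
so (10) fails. By Lemma 5.3, $S_{\hat k}(x)\ge\nu_1$. Thus $\hat\tau\ge\nu_1$, which gives the first condition in (11).

Since $y\in Q(R)$, we also have
$$\nu_0\le H(y)\le W(y)\le C_G\nu_1\le C_G\hat\tau .$$
Moreover, $S_{\hat k}(x)<\nu_0$ by the definition of $R'$, so (13) gives $\rho\hat k<\hat\tau/\eta_H$. Substituting both bounds into (12), we obtain
$$S_{\delta\hat k}(x)\le\delta\hat\tau\max\{C_G,\ 1/\eta_H\}\le\hat\tau/C_G .$$
This is the second condition in (11), so $J_1$ is rigid. □

Theorems 4.1, 4.2 and 5.1–5.3 together prove Theorem 2.1.

## 6 Concluding remarks

For weighted instances the proofs also give the dependence on large ratios. If $\alpha\ge2$, we can take $\log q=O(\log\alpha)$ in Theorem 4.1, while $m=O(1+\log M/\log\alpha)$ in Theorem 5.1. The worst-case size is therefore
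$$\Theta\big((1+\log M/\log\alpha)^{2n}\big)$$
uniformly in $\alpha\ge2$, with constants depending only on $n$.

Some cases are not settled here. For unweighted instances and $\alpha=2$, our results place the answer only between $\Omega(\log^{2n-2}M)$ and $O(\log^{2n-1}M)$. We have not determined how the constants behave as $\alpha$ approaches 1 or 2. Finally, the examples of Section 4 use overlapping sets, and pairwise disjoint demand sets might admit shorter lists.
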